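# From a Central Point, Fewer than 4n Suitably Chosen Primal-Dual Newton Steps Solve Any Monotone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear programming, linear complementarity problems, semidefinite programming, primal-dual interior-point algorithms, finite termination, controllability.

**Abbreviated Title:** Terminating Runs of the Primal-Dual Method

## Abstract

An iteration of the classical primal-dual interior-point method is determined by a centering parameter and a step-length. We prove that, for every monotone linear complementarity problem in $n$ pairs of variables and every starting point on the central path, these parameters can be chosen so that the method arrives exactly at a solution in at most $4n-2$ iterations. The centering parameters lie in $(0,1)$, the gap decreases at every iteration, and only the last step touches the boundary. Step-lengths larger than one are allowed. The bound is independent of the data and requires neither strict complementarity nor nondegeneracy. It is optimal up to a constant factor, already for linear programming. This is an existence theorem in exact arithmetic: the parameters depend on the solution, and we give no efficient rule for finding them.

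## 1 Introduction

The primal-dual method of Megiddo [17] and Kojima, Mizuno and Yoshise [15] leaves two numbers free at each iteration, a centering parameter $\sigma_k$ and a step-length $\alpha_k$. For linear programming (LP), convex quadratic programming (QP) and monotone linear complementarity problems (LCP), Ji, Potra, Tapia and Zhang [12] chose them so as to obtain an $O(nL)$ iteration bound. Their choice also gives superlinear convergence when the iterates tend to a strictly complementary solution. Ye and Anstreicher [25] obtained $O(\sqrt nL)$ iterations and quadratic convergence, assuming only that such a solution exists. When none exists, Monteiro and Wright [20] and El-Bakry, Tapia and Zhang [8] showed that the usual choices give only a linear rate. Mizuno [18] and Sturm [22] restored superlinear convergence by using other steps.

Exact termination has also relied on other steps, such as the projection of Ye [24] and the layered least squares step of Vavasis and Ye [23]. Using a step of the latter kind, Allamigeon, Dadush, Loho, Natura and Végh [3] obtained an iteration bound for LP that is independent of the data but exponential in $n$. Allamigeon, Benchimol, Gaubert and Joswig [2] had shown that exponentially many iterations are unavoidable if the polygonal curve through the iterates stays in a wide neighborhood of the central path (see also [4]).

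In this paper we ask how far the two parameters alone can take the method. *What is the smallest number of iterations over all choices of $\sigma_k$ and $\alpha_k$?* For the simplex method, the corresponding question concerns the diameter of polyhedra [14]. For circuit augmentation it is studied in [7, 21]. For the primal-dual method, it is not even evident that the number stays bounded as the tolerance tends to zero.

We show that, from a central starting point, the worst-case answer is $\Theta(n)$. Suitable parameters solve any monotone LCP exactly in at most $4n-2$ iterations (Theorem 4.1). Some QPs require $n/2$ iterations and some LPs require $n/4$ (Theorem 5.1). The upper bound holds from any strictly feasible point if the centering step is weighted to match that point. It also extends to semidefinite programming with the direction of [1] and a central start.

The parameters are constructed from the point to be reached, so we do not obtain a strongly polynomial algorithm. We do conclude that no lower bound growing faster than $n$ can hold for all parameter choices. In particular, the bound of [2] fails if only the iterates, and not the segments joining them, must lie in the neighborhood.

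The proof uses all iterations but the last to give the deviation from the central path a prescribed direction. One long step then reaches the target. Several tools are borrowed. Steering around a closed trajectory with controllable linearization is Coron's return method [6]. The Lie bracket computation is of the kind used in [11, 13]. The dimension count that keeps the closed trajectory short is related to escape from subvarieties [9] and to flatness of convolutions [10].

The problem we consider is

$$Mx+Ny=h,\qquad XYe=0,\qquad (x,y)\ge0, \tag{1.1}$$

where $M,N\in\mathbf R^{n\times n}$, $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$, and $e$ is the vector of ones. We write $z=(x,y)$. A point $z\ge 0$ with $Mx+Ny=h$ is *feasible*, and it is *strictly feasible* if also $z>0$. We assume that a strictly feasible point exists and that the problem is *monotone*:

$$u^Tv\ge0\quad\text{for all }(u,v)\in\mathcal L=\{(u,v):Mu+Nv=0\}.$$

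This covers LP, QP and the standard LCP with a positive semi-definite matrix [12].

Subscripts count iterations and superscripts index components. For $z\in\mathbf R^{2n}$, $r\in\mathbf R^n$ and $(u,v)\in\mathcal L$, put

$$w(z)=XYe,\qquad m(r)=e^Tr/n,\qquad \mu(z)=m(w(z)),\qquad J_z(u,v)=Yu+Xv.$$

We call $\mu(z)$ the gap. For $p\in\mathcal L$,

$$w(z+p)=w(z)+J_zp+w(p),\qquad m(w(p))\ge0. \tag{1.2}$$

Section 2 states the algorithm and identifies the affine space in which it moves. Section 3 constructs the parameters. Termination is proved in Section 4 and the lower bounds in Section 5. Section 6 contains concluding remarks.

## 2 Algorithm

If $z>0$, then $J_z:\mathcal L\to\mathbf R^n$ is invertible. Indeed, $\dim\mathcal L\ge n$, and $J_z(u,v)=0$ gives $v=-X^{-1}Yu$, so that $u=v=0$ by monotonicity.

**Algorithm 1.** *Let $z_0$ be strictly feasible, and put $\mu_0=\mu(z_0)$ and $d=w(z_0)/\mu_0$. For $k=0,1,\dots$, do the following.*

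**Step 1** *Choose $\sigma_k\in(0,1)$ and compute $\Delta z_k=J_{z_k}^{-1}\big(\sigma_k\mu(z_k)d-w(z_k)\big)$.*

**Step 2** *Choose $\tau_k\in(0,1]$ and let $\alpha_k=\tau_k\hat\alpha_k$, where $\hat\alpha_k=\max\{\alpha:z_k+\alpha\Delta z_k\ge0\}$.*

**Step 3** *Let $z_{k+1}=z_k+\alpha_k\Delta z_k$. If $\tau_k=1$, stop.*

Since $m(J_{z_k}\Delta z_k)<0$, the direction has a negative component and $\hat\alpha_k$ is finite. If $z_0$ is central, that is, if $d=e$, this is Algorithm 1 of [12], except that a last step to the boundary is permitted. The self-dual embedding [26] supplies a central point for every LP. A sequence $z_0,\dots,z_K$ produced by the algorithm is a *run of length $K$*.

For each $\nu>0$ there is a unique strictly feasible $c(\nu)$ with $w(c(\nu))=\nu d$, and $c(\nu)$ tends to a solution $z_*$ of (1.1) as $\nu\to0$ (see [19]). By the implicit function theorem, $c$ is analytic.

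We introduce

$$\Pi r=r-m(r)d,\qquad E(z)=\Pi w(z),\qquad Q_z(r)=w(J_z^{-1}r).$$

Thus $E(z)$ is the deviation of $z$ from the path $c$. The map $Q_z$ is homogeneous quadratic, with coefficients depending smoothly on $z>0$. We abbreviate $J_0=J_{z_0}$ and $Q_0=Q_{z_0}$. An iteration from $z$ will be described by $\alpha$ and

$$s=\alpha(1-\sigma)\mu(z).$$

**Lemma 2.1** *Let $z$ be strictly feasible, $E=E(z)$, and*

$$z_+=z-J_z^{-1}(\alpha E+sd). \tag{2.1}$$

*If $0<s<\alpha\mu(z)$ and $z_+\ge0$, then $z\mapsto z_+$ is an iteration of Algorithm 1, and $\tau<1$ exactly when $z_+>0$. Moreover,*

$$E(z_+)=(1-\alpha)E+\Pi Q_z(\alpha E+sd), \tag{2.2}$$

$$\mu(z_+)=\mu(z)-s+m\big(Q_z(\alpha E+sd)\big). \tag{2.3}$$

**Proof:** With $\sigma=1-s/(\alpha\mu(z))\in(0,1)$ we have $\alpha(\sigma\mu(z)d-w(z))=-(\alpha E+sd)$. This gives the first assertion. For the two formulas, apply $\Pi$ and $m$ to (1.2). □

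Let $\mathcal W$ be the smallest subspace of $\mathbf R^n$ that contains $d$ and satisfies $Q_0(\mathcal W)\subseteq\mathcal W$. Define

$$\mathcal A=J_0^{-1}\mathcal W,\qquad \mathcal S=z_0+\mathcal A,\qquad H=\Pi\mathcal W,\qquad \ell=\dim H.$$

Then $\mathcal W=H\oplus\mathbf Rd$ and $\ell\le n-1$.

**Lemma 2.2**

(i) *If $z\in\mathcal S$, then $w(z)\in\mathcal W$ and $J_z\mathcal A\subseteq\mathcal W$, with equality when $J_z$ is invertible.*

(ii) *Every run lies in $\mathcal S$.*

(iii) *The path $c$ and its limit $z_*$ lie in $\mathcal S$.*

**Proof:** (i) Let $p,p'\in\mathcal A$ and $z=z_0+p$. We have $w(p)=Q_0(J_0p)\in\mathcal W$, and likewise $w(p'),w(p+p')\in\mathcal W$. Hence $\mathcal W$ contains both

$$w(z)=\mu_0d+J_0p+w(p)\quad\text{and}\quad J_zp'=J_0p'+w(p+p')-w(p)-w(p').$$

Equality follows by comparing dimensions.

(ii) By (i), the direction at a positive point of $\mathcal S$ belongs to $\mathcal A$.

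(iii) The map $w:\mathcal S\to\mathcal W$ has an invertible derivative at $z_0$. So for $\nu$ near $\mu_0$, the equation $w(z)=\nu d$ has a positive solution in $\mathcal S$, which must be $c(\nu)$. By analyticity, every affine function that vanishes on $\mathcal S$ vanishes along the whole path. □

## 3 Choices of Parameters

We begin with the last iteration. It requires that the earlier ones be able to produce a small deviation in any direction of $H$.

**Definition.** A *steering family of length $K$* consists of a ball $D=\{v\in H:\|v\|\le\gamma\}$ with $\gamma>0$ and, for all sufficiently small $\delta>0$ and all $v\in D$, a run $z_0,\dots,z_K$ and a number $\rho\ne0$, such that:

(a) the iterates are positive and their gaps strictly decrease;

(b) for fixed $\delta$, both $z_K$ and $\rho$ depend continuously on $v$;

(c) as $\delta\to0$, we have $z_k\to z_0$ for each $k$ and $E(z_K)/\rho\to v$, uniformly on $D$.

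**Lemma 3.1** *Suppose there is a steering family of length $K$. Let $\bar z\in\mathcal S$ be feasible with $\mu(\bar z)<\mu_0$. Then some run of length $K+1$ with strictly decreasing gaps ends at $\bar z$. Its other iterates may be confined to any given neighborhood of $z_0$.*

**Proof:** Fix $\delta$ so small that, for all $v\in D$, the iterates lie in the given neighborhood, $\mu(z_K)>\mu(\bar z)$, and $\|E(z_K)/\rho-v\|\le\gamma/2$. Put

$$g(v)=J_{z_K}(z_K-\bar z).$$

By Lemma 2.2, $g(v)\in\mathcal W$ and $E(z_K)\in H$. By (1.2),

$$m(g(v))\ge\mu(z_K)-\mu(\bar z)>0.$$

Since $D$ is compact, we can fix $\alpha$ so large that $\|\Pi g(v)/(\alpha\rho)\|\le\gamma/2$ and $m(g(v))<\alpha\mu(z_K)$ on $D$. The continuous map

$$v\mapsto v-\frac{E(z_K)}{\rho}+\frac{\Pi g(v)}{\alpha\rho}$$

sends $D$ into itself, so it has a fixed point by Brouwer's theorem. There $\alpha E(z_K)=\Pi g(v)$. With $s=m(g(v))$ we get $\alpha E(z_K)+sd=g(v)$, and (2.1) gives $z_{K+1}=\bar z$. □

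If $\ell=0$, the run of length zero with $\rho=1$ is a steering family. For the rest of this section, assume $\ell\ge1$.

Let $q=\Pi Q_0$, and let $b$ be the symmetric bilinear map with $b(r,r)=q(r)$. We shall see that, after rescaling, an iteration near $z_0$ acts on the deviation approximately as

$$G_{\lambda,\kappa}(\xi)=\xi+\lambda\,q(\xi+\kappa d),\qquad \xi\in H, \tag{3.1}$$

where $\lambda$ and $\kappa$ are real. This map sends $H$ into $H$. Put $T=2\ell+1$. For $\Theta=(\lambda_1,\kappa_1,\dots,\lambda_T,\kappa_T)\in\mathbf R^{2T}$, define

$$\xi_0=0,\qquad \xi_k=G_{\lambda_k,\kappa_k}(\xi_{k-1}),\qquad \Phi(\Theta)=\xi_T.$$

Our aim is to find a zero of $\Phi$ at which the derivative is onto $H$. The first step shows that the maps (3.1) have no common invariant subvariety other than $H$ and the empty set.

**Lemma 3.2** *Let $I$ be a proper ideal of the ring of real polynomials on $H$. Suppose that for all $f\in I$ and $\kappa\in\mathbf R$, the polynomial $\xi\mapsto f'(\xi)\,q(\xi+\kappa d)$ belongs to $I$. Then $I=\{0\}$.*

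**Proof:** Call a polynomial vector field $V$ on $H$ *tangent* if $f'V\in I$ for all $f\in I$. The tangent fields form a vector space that is closed under Lie brackets. In particular, if a constant field $u$ and a field $V$ are tangent, then so is $\xi\mapsto V'(\xi)u$. Since

$$q(\xi+\kappa d)=q(\xi)+2\kappa b(\xi,d)+\kappa^2q(d)$$

is tangent for every $\kappa$, the three fields $q(\xi)$, $b(\xi,d)$ and $q(d)$ are tangent.

Let $U\subseteq H$ be the space of constant tangent fields. It contains $q(d)$. If $u\in U$, one bracket with $b(\xi,d)$ gives $b(u,d)\in U$, and two brackets with $q(\xi)$ give $q(u)\in U$. Thus $q(U+\mathbf Rd)\subseteq U$, and so $Q_0$ maps $U+\mathbf Rd$ into itself. By the minimality of $\mathcal W$, we have $U=H$.

Hence $I$ is closed under all partial derivatives. If it contained a nonzero polynomial, it would contain a nonzero constant. □

We use the following standard facts about semialgebraic sets [5].

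- Dimension is preserved by closure and does not increase under semialgebraic maps. The usual fiber dimension inequalities hold.
- A set of dimension $p$ contains a connected semialgebraic analytic manifold $Z$ of dimension $p$.
- The restrictions of polynomials to such a $Z$ form an integral domain. The transcendence degree over $\mathbf R$ of a finite family of them equals the largest rank of its differential on $Z$. This rank is attained on an open dense subset.

Choose an open ball $B$ about the origin of $\mathbf R^{2T}$ so small that all the derivatives

$$G'_{\lambda_k,\kappa_k}(\xi_{k-1})=\mathrm{Id}+2\lambda_k\,b(\xi_{k-1}+\kappa_kd,\,\cdot\,),\qquad 1\le k\le T, \tag{3.2}$$

are invertible on $H$ when $\Theta\in B$.

**Lemma 3.3** *The set $Z_0=\{\Theta\in B:\Phi(\Theta)=0\}$ has dimension at least $2T-\ell$.*

**Proof:** Since $G_{-\lambda,-\kappa}(-\xi)=-G_{\lambda,\kappa}(\xi)$, the map $\Phi$ is odd.

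Suppose that $\dim Z_0\le p=2T-\ell-1$, and let $\mathcal M$ be the space of $p\times2T$ matrices. For fixed $\Theta\ne0$, the equation $A\Theta=0$ imposes $p$ independent conditions on $A\in\mathcal M$. Therefore

$$\dim\{(\Theta,A):\Theta\in Z_0\setminus\{0\},\ A\Theta=0\}\le\dim\mathcal M,$$

and $Z_0\cap\ker A$ is finite for some $A$.

On the other hand, $\dim\ker A\ge\ell+1$ and $\Phi$ takes values in a space of dimension $\ell$. By the Borsuk–Ulam theorem, $\Phi$ has a zero on every sphere about the origin in $\ker A$. This is a contradiction. □

**Lemma 3.4** *There is a point $\Theta_*$ with $\Phi(\Theta_*)=0$ at which the partial derivatives of $\Phi$ with respect to the nonzero entries of $\Theta_*$ span $H$.*

**Proof:** Let $Z\subseteq Z_0$ be a connected semialgebraic analytic manifold of dimension at least $2T-\ell$. Regard $\lambda_k$, $\kappa_k$ and the coordinates of $\xi_k$ as functions on $Z$. Let $F_k$ be the field generated over $\mathbf R$ by $\lambda_1,\kappa_1,\dots,\lambda_k,\kappa_k$. It contains the coordinates of $\xi_k$. Put

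$$j_k=\operatorname{trdeg}_{\mathbf R}\mathbf R(\xi_k),\qquad c_k=2-\operatorname{trdeg}_{F_{k-1}}F_k\in\{0,1,2\}.$$

Then

$$j_0=j_T=0,\qquad \sum_{k=1}^Tc_k=2T-\dim Z\le\ell. \tag{3.3}$$

We establish two estimates for $j_k-j_{k-1}$.

First, because (3.2) is invertible, the families $(\xi_{k-1},\lambda_k,\kappa_k)$ and $(\xi_k,\lambda_k,\kappa_k)$ have differentials of the same rank on $Z$. The first family has transcendence degree at least $j_{k-1}+2-c_k$, since $\mathbf R(\xi_{k-1})\subseteq F_{k-1}$. The second has transcendence degree at most $j_k+2$. Hence

$$j_k-j_{k-1}\ge-c_k. \tag{3.4}$$

Second, we claim that

$$c_k=0\ \text{ and }\ j_{k-1}<\ell\quad\Longrightarrow\quad j_k-j_{k-1}\ge1. \tag{3.5}$$

Let $I_k$ be the prime ideal of polynomials $f$ on $H$ with $f(\xi_k)=0$ on $Z$. For $f\in I_k$,

$$f\big(\xi_{k-1}+\lambda_kq(\xi_{k-1}+\kappa_kd)\big)=0.$$

If $c_k=0$, then $\lambda_k$ and $\kappa_k$ are algebraically independent over $F_{k-1}$. So this identity holds with indeterminates $\lambda,\kappa$ in their place. Setting $\lambda=0$ gives $I_k\subseteq I_{k-1}$. The coefficient of $\lambda$ shows that $f'(\xi)q(\xi+\kappa d)$ belongs to $I_{k-1}$ for every real $\kappa$.

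If $I_k=I_{k-1}$, Lemma 3.2 gives $I_{k-1}=\{0\}$, that is, $j_{k-1}=\ell$. Otherwise the inclusion of prime ideals is strict, and $j_k>j_{k-1}$. This proves (3.5).

Now suppose that $j_k<\ell$ for all $k$. Using (3.5) when $c_k=0$ and (3.4) when $c_k\ge1$, we get $j_k-j_{k-1}\ge1-2c_k$ in every case. Summing and applying (3.3) gives $0\ge T-2\ell=1$, which is false. So $j_k=\ell$ for some $k$.

Choose $\Theta_*\in Z$ at which the differential of this $\xi_k$ on $Z$ has rank $\ell$, and at which every coordinate that is not identically zero on $Z$ is nonzero. Both conditions hold on open dense subsets of $Z$. Tangent vectors to $Z$ involve only the nonzero entries of $\Theta_*$. Hence the partial derivatives of $\xi_k$ with respect to the nonzero entries among the first $k$ pairs span $H$. The corresponding partial derivatives of $\Phi$ are their images under a product of the invertible maps (3.2). □

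By the inverse function theorem, there are a closed ball $D\subset H$ about the origin and a continuous map $v\mapsto\Theta(v)$ on $D$ with

$$\Phi(\Theta(v))=v, \tag{3.6}$$

such that each entry of $\Theta(v)$ has the same sign (positive, negative or zero) as that of $\Theta_*$. We delete the pairs with $\lambda=0$, for which (3.1) is the identity. The following procedure converts the remaining pairs into iterations.

**Procedure 1.** *Let $v\in D$ and $\delta>0$. Set $\rho=\pm\delta$, with the sign chosen so that $\rho\kappa\ge0$ for the first pair. Starting at $z_0$, do the following for each pair $(\lambda,\kappa)$ of $\Theta(v)$ in turn.*

**Step 1** *If $\rho\kappa<0$, iterate with $\alpha=2$ and $s=|\rho|$. Then replace $\rho$ by $-\rho$.*

**Step 2** *Iterate with $\alpha=1-\rho/\lambda$ and $s=\alpha(\rho\kappa+|\rho|^{3/2})$. Then replace $\rho$ by $\rho^2/\lambda$.*

## 4 Finite Termination

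**Lemma 4.1** *If $\ell\ge1$, Procedure 1 defines a steering family of length at most $4\ell+1$.*

**Proof:** Step 2 is executed at most $T$ times and Step 1 at most $T-1$ times. The sign of $\rho$ at each stage depends only on the signs of the entries of $\Theta_*$. So the sequence of step types does not depend on $v$ or $\delta$. The numbers $\lambda$, $1/\lambda$ and $\kappa$ are bounded on $D$. Hence $\rho$ is always nonzero, continuous in $v$, and $O(\delta)$. All estimates below are uniform on $D$.

For the current iterate $z$ and the current $\rho$, put $\xi=E(z)/\rho$. We show by induction that $z=z_0+O(\delta)$ and $\xi=O(1)$, and that each step is an iteration of Algorithm 1. Initially $\xi=0$.

In either step, $\alpha E(z)+sd=O(|\rho|)$. So $z_+=z_0+O(\delta)$, which is positive for small $\delta$. For small $\delta$ we also have $\alpha\ge\frac12$ and

$$\tfrac12|\rho|^{3/2}\le s=O(\delta).$$

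Thus Lemma 2.1 applies, and by (2.3) the gap changes by $-s+O(\rho^2)<0$.

In Step 1, (2.2) gives $E(z_+)=-E(z)+O(\rho^2)$. Since $\rho$ changes sign, $\xi_+=\xi+O(\delta)$.

In Step 2, we have $\alpha E(z)+sd=\alpha\rho(\xi+\tilde\kappa d)$, where $\tilde\kappa=\kappa+\operatorname{sign}(\rho)|\rho|^{1/2}$. By (2.2),

$$E(z_+)=\frac{\rho^2}{\lambda}\Big(\xi+\lambda\alpha^2\,\Pi Q_z(\xi+\tilde\kappa d)\Big).$$

Therefore $\xi_+=G_{\lambda,\kappa}(\xi)+O(\delta^{1/2})$.

This completes the induction. It also shows that the final value of $\xi$ is $\Phi(\Theta(v))+O(\delta^{1/2})$, which tends to $v$ by (3.6). The iterates are continuous in $v$ by (2.1). □

**Theorem 4.1** *Let problem (1.1) be monotone, let $z_0$ be strictly feasible, and let $d=w(z_0)/\mu_0$. Let $\bar z\in\mathcal S$ be feasible with $\mu(\bar z)<\mu_0$. Then there exist parameters for which Algorithm 1 arrives exactly at $\bar z$ in at most*

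$$4\ell+2\le4n-2$$

*iterations. The gaps strictly decrease, and all iterates before $\bar z$ are positive and may be confined to any given neighborhood of $z_0$. In particular, this holds for the solution $\bar z=z_*$.*

**Proof:** Apply Lemma 3.1 to the family of Lemma 4.1, or to the family of length zero if $\ell=0$. By Lemma 2.2 (iii), $z_*\in\mathcal S$. □

The next statement needs no step to the boundary. For $d=e$, it therefore concerns precisely the algorithm of [12].

**Corollary 4.1** *Under the hypotheses of Theorem 4.1, the following hold.*

(i) *For every $\varepsilon\in(0,\mu_0)$ and $\beta>0$, some run of length at most $4n-2$ with all $\tau_k<1$ ends at $c(\varepsilon)$ and satisfies $\|E(z_k)\|\le\beta\mu(z_k)$ at every iterate.*

(ii) *Any positive point with gap below $\mu_0$ that is reached by some run is also reached by a run of length at most $4n-2$.*

**Proof:** By Lemma 2.2, both targets lie in $\mathcal S$. For (i), note that $E$ is continuous and vanishes at $z_0$ and at $c(\varepsilon)$. □

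The proof made no use of the componentwise form of $w$. Consider a semidefinite program of order $p$, with primal matrix $X$ and dual slack matrix $Y$. Put

$$w(X,Y)=\tfrac12(XY+YX),\qquad d=\mathrm{Id},\qquad m(R)=\operatorname{tr}(R)/p.$$

Let $\mathcal L$ be the direction space of the primal-dual feasible affine space, and let $J_z$ be the derivative of $w$ along $\mathcal L$. Read positivity in the semidefinite order. Algorithm 1 then uses the direction of Alizadeh, Haeberly and Overton [1].

**Corollary 4.2** *Let a semidefinite program of order $p$ and its dual be strictly feasible, and let $z_0$ be on the central path. Then there exist parameters for which this version of Algorithm 1 arrives exactly at an optimal pair in at most $2p(p+1)-2$ iterations.*

**Proof:** The space $\mathcal L$ has dimension $n=p(p+1)/2$, and $\operatorname{tr}(UV)=0$ for $(U,V)\in\mathcal L$. So (1.2) holds. The equation $w(z)=\nu d$ for positive definite $X,Y$ is equivalent to $XY=\nu\,\mathrm{Id}$. It has a unique strictly feasible solution $c(\nu)$, and $c(\nu)$ has an optimal accumulation point as $\nu\to0$ [16].

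At $z=c(\nu)$, writing $J_z(U,V)=0$ in an eigenbasis of $X$ gives $V=-\nu X^{-1}UX^{-1}$. Then $\operatorname{tr}(UV)=0$ forces $U=V=0$. Hence $c$ is analytic and $J_z$ is invertible near $z_0$. The runs we construct compute directions only near $z_0$, and Lemma 2.2 (ii) is needed only for those runs. The proof of Theorem 4.1 therefore applies, with $\mathbf R^n$ replaced by the symmetric matrices. □

We return to (1.1). Under a rank condition of Kalman's type, the constant improves and the parameters can be written down. Put $a=q(d)$ and $C\xi=-\xi-2b(\xi,d)$.

**Theorem 4.2** *In addition to the hypotheses of Theorem 4.1, suppose that $a,Ca,\dots,C^{n-2}a$ are linearly independent. Then every feasible $\bar z$ with $\mu(\bar z)<\mu_0$ is reached by a run of length $2n-1$.*

*Moreover, let $\bar z>0$ and $g=J_0(z_0-\bar z)$, and let $\beta_1,\dots,\beta_{n-1}$ solve*

$$2\sum_{j=1}^{n-1}\beta_jC^{n-1-j}a=\Pi g.$$

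*For $j=1,\dots,n-1$, perform the two iterations*

$$(\alpha,s)=(1-\delta^4,\ \delta^4),\qquad (\alpha,s)=(1+\delta^{-4},\ \delta^2+\beta_j\delta^3), \tag{4.1}$$

*and finish with $(\alpha,s)=(\delta^{-5},m(g))$. For small $\delta$ this is a run, and it ends at $\bar z+O(\delta)$.*

**Proof:** The vectors $C^ja$ lie in $H$, so $\ell=n-1$ and $\mathcal S$ contains every feasible point. Let the $\beta_j$ range over a bounded set. Suppose that before a pair (4.1) we have $z=z_0+O(\delta^2)$ and $E(z)=\delta^5\xi$ with $\xi=O(1)$.

In the first iteration, $\alpha E+sd=\delta^4(d+\delta\xi+O(\delta^5))$. By (2.2), the new deviation is

$$E'=\delta^8\big(a-\delta C\xi+O(\delta^2)\big).$$

In the second, $\alpha E'+sd=\delta^2\big((1+\beta_j\delta)d+O(\delta^2)\big)$. The new deviation is

$$-\delta^{-4}E'+\delta^4\big((1+2\beta_j\delta)a+O(\delta^2)\big)=\delta^5\big(C\xi+2\beta_ja+O(\delta)\big).$$

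Both iterations move $z$ by $O(\delta^2)$, satisfy the conditions of Lemma 2.1, and decrease the gap. After $n-1$ pairs,

$$\delta^{-5}E(z)=2\sum_{j=1}^{n-1}\beta_jC^{n-1-j}a+O(\delta).$$

The main term is an isomorphism from $\mathbf R^{n-1}$ onto $H$. So we have a steering family of length $2n-2$ with $\rho=\delta^5$, and Lemma 3.1 gives the first assertion.

For the stated $\beta_j$, the last iteration has $\alpha E+sd=g+O(\delta)$, and $m(g)>0$ by (1.2). By (2.1) it ends at $z_0-J_0^{-1}g+O(\delta)=\bar z+O(\delta)$. □

## 5 Lower Bounds

We now show that order $n$ iterations can be necessary, even if we ask only for an arbitrarily small gap.

**Lemma 5.1** *Let $P$ and $R$ be real polynomials in $(\omega,\theta)\in\mathbf R\times\mathbf R^{2K}$, with $P$ odd and $R$ even in $\omega$. Let $\Omega$ be the set of $(\omega^1,\dots,\omega^p)\in(0,1)^p$ for which some sequence $\theta_j$ satisfies*

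$$R(\omega^i,\theta_j)\ne0,\qquad P(\omega^i,\theta_j)/R(\omega^i,\theta_j)\to1,\qquad i=1,\dots,p.$$

*If $2K<p$, then $\Omega$ is nowhere dense.*

**Proof:** Normalize each nonzero pair $(P(\cdot,\theta),R(\cdot,\theta))$ so that its coefficient vector has norm one. The closure $\mathcal C$ of the normalized pairs is a compact semialgebraic set of dimension at most $2K$. For $(\bar P,\bar R)\in\mathcal C$, the polynomial $\bar P-\bar R$ is nonzero, because its odd and even parts are not both zero. It therefore has finitely many roots.

Consequently, the $p$-tuples whose entries are all roots of one such polynomial form a semialgebraic set of dimension at most $2K<p$. Passing to a convergent subsequence of normalized pairs shows that this set contains $\Omega$. □

**Theorem 5.1**

(i) *For every $n$ there are a strictly convex QP with rational data, a central starting point and an $\varepsilon>0$ such that every run of length less than $n/2$ ends with gap at least $\varepsilon$.*

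(ii) *For every even $n$ the same is true for an LP, with $n/4$ in place of $n/2$.*

**Proof:** Describe a run of length $K$ by the vector $\theta\in\mathbf R^{2K}$ of the numbers $\alpha_k$ and $t_k=\sigma_k\mu(z_k)$. Both examples consist of separate blocks. Each block has a parameter $\omega\in(0,1)$, and the blocks interact only through $\theta$.

(i) Take $n$ blocks of the form $\min\{\frac12x^2-\eta x:x\ge0\}$, so that $x-y=\eta$. Start at $x_0>1$ and $y_0=1/x_0$, with $\eta=x_0-y_0$. Put $\psi=\eta/(x+y)$, and let $\omega$ be its initial value. Then $\eta^2=4\omega^2/(1-\omega^2)$. The direction is $\Delta x=\Delta y=(t-xy)/(x+y)$, which gives

$$\psi_+=\frac{2\omega^2\psi}{(2-\alpha)\omega^2+\alpha\big(t(1-\omega^2)+\omega^2\big)\psi^2}.$$

Along a run, $x+y\ge\eta>0$, so the denominator does not vanish. By induction, $\psi_K=P/R$ with $P$ and $R$ as in Lemma 5.1, and $R\ne0$ along runs.

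Since $xy=\eta^2(\psi^{-2}-1)/4$, gaps tending to zero force $\psi_K\to1$ in every block. Apply Lemma 5.1 with $p=n$ for each $K<n/2$. Rational values of $x_0$ give a dense set of values of $\omega$, so the finitely many exceptional sets can be avoided.

(ii) Take $n/2$ blocks of the form

$$\min\{\eta(x^1-x^2):x^1+x^2=2,\ x\ge0\},\qquad \eta=\omega/(1-\omega^2).$$

Write $x=(1-\psi,1+\psi)$ and $y=(v+\eta,v-\eta)$. The point $\psi_0=\omega$, $v_0=1/(1-\omega^2)$ has both products equal to one. The direction solves

$$\Delta v-\eta\Delta\psi=t-v+\psi\eta,\qquad \psi\Delta v+v\Delta\psi=\eta-\psi v.$$

The determinant $v+\psi\eta$ is positive at strictly feasible points. The system and its determinant are invariant under $(\omega,\psi,v)\mapsto(-\omega,-\psi,v)$. Hence again $\psi_K=P/R$, with $P$ odd and $R$ even and nonzero along runs.

Each block contributes $2(v-\psi\eta)\ge2\eta(1-\psi)\ge0$ to $x^Ty$. So gaps tending to zero force $\psi_K\to1$ in every block. Apply Lemma 5.1 with $p=n/2$, and choose the values of $\omega$ rational. □

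## 6 Concluding Remarks

We have determined, up to a constant factor, how many iterations the primal-dual method needs in the worst case when it starts at a central point and its two parameters are chosen in the best way. For monotone problems the number lies between $n/2$ and $4n-2$. The upper bound is unaffected by the data, the tolerance, or a failure of strict complementarity.

Long steps cannot be dispensed with. For the one-dimensional problem $x=y$, an iteration multiplies $x$ by $1-\alpha(1-\sigma)/2$, so termination requires $\alpha>2$.

Three questions remain. The first is the exact constant. The second is whether a bound depending only on $n$ holds for the unweighted centering step from a starting point off the central path. The third is whether comparably good parameters can be computed without knowing the solution. For LP, a strongly polynomial implementation of such a rule would be a strongly polynomial algorithm.

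## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. *SIAM J. Optim.*, 8:746–768, 1998.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

[4] X. Allamigeon, S. Gaubert and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proc. 54th ACM STOC*, 2022.

[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[6] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems*, 5:295–312, 1992.

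[7] D. Dadush, S. Kober and Z. K. Koh. On circuit diameter and straight line complexity. arXiv:2602.05699, 2026.

[8] A. S. El-Bakry, R. A. Tapia and Y. Zhang. On the convergence rate of Newton interior-point methods in the absence of strict complementarity. *Comput. Optim. Appl.*, 6:157–167, 1996.

[9] A. Eskin, S. Mozes and H. Oh. On uniform exponential growth for linear groups. *Invent. Math.*, 160:1–30, 2005.

[10] I. Glazer and Y. I. Hendel. On singularity properties of convolutions of algebraic morphisms. *Selecta Math.*, 25, 2019.

[11] B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.*, 28:1–33, 1990.

[12] J. Ji, F. Potra, R. A. Tapia and Y. Zhang. An interior-point method with polynomial complexity and superlinear convergence for linear complementarity problems. Report CRPC-TR91170, Rice University, 1991.

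[13] V. Jurdjevic and I. Kupka. Polynomial control systems. *Math. Ann.*, 272:361–368, 1985.

[14] G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.*, 26:315–316, 1992.

[15] M. Kojima, S. Mizuno and A. Yoshise. A primal-dual interior point algorithm for linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming*, pages 29–47. Springer, New York, 1989.

[16] M. Kojima, S. Shindoh and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.*, 7:86–125, 1997.

[17] N. Megiddo. Pathways to the optimal set in linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming*, pages 131–158. Springer, New York, 1989.

[18] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Math. Oper. Res.*, 21:382–400, 1996.

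[19] R. D. C. Monteiro and T. Tsuchiya. Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem. *Math. Oper. Res.*, 21:793–814, 1996.

[20] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 3:131–155, 1994.

[21] B. Natura. Circuit diameter of polyhedra is strongly polynomial. Preprint, 2026.

[22] J. F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Math. Oper. Res.*, 24:72–94, 1999.

[23] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Prog.*, 74:79–120, 1996.

[24] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Math. Prog.*, 57:325–335, 1992.

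[25] Y. Ye and K. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Math. Prog.*, 62:537–551, 1993.

[26] Y. Ye, M. J. Todd and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.*, 19:53–67, 1994.
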